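\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}

\DeclareMathOperator{\grad}{grad}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\hk}{\hat{\kappa}}

\begin{document}

\title{A Short Complexity Analysis of the\\ Riemannian AdaGrad-Norm Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the three complexity theorems of Bento, Grapiglia, Louzeiro and Zhang for the Riemannian AdaGrad-Norm method (\textsc{MAdaGrad}). For objectives with Lipschitz gradient, these theorems bound the number of iterations by $\mathcal{O}(\epsilon^{-2})$ in general, by $\mathcal{O}(\epsilon^{-1})$ under convexity and a lower curvature bound, and by $\mathcal{O}(\log(\epsilon^{-1}))$ or $\mathcal{O}(\epsilon^{-1})$, depending on the initial gradient, under the Polyak--\L{}ojasiewicz condition. We derive all three from one estimate. It follows from the inequality $t\leq 1+t^{3}/2$ and a telescoping sum, with no case distinction and no implicit inequality to solve. The hypotheses are unchanged, and each bound is at least as good as the original one, constants included. In the convex case, a factor that was exponential in the problem data disappears.
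\end{abstract}

\noindent{\bf Key words:} Riemannian Optimization $\cdot$ AdaGrad-Norm $\cdot$ Worst-Case Complexity\\
\noindent{\bf AMS subject classification:} 65K05 $\cdot$ 68Q25 $\cdot$ 90C30

\section{Introduction}

\subsection{Motivation and Contributions}

This note concerns an adaptive method for minimizing a differentiable function $f$ on a Riemannian manifold $M$. Starting from $x_0\in M$, $\beta_0=0$ and an arbitrary parameter $\eta>0$, the method MAdaGrad of Bento, Grapiglia, Louzeiro and Zhang \cite{BGLZ} computes
\begin{equation}\label{eq:method}
\beta_{k+1}=\beta_k+\|\grad f(x_k)\|^2,\qquad
\alpha_k=\frac{\eta}{\sqrt{\beta_{k+1}}},\qquad
x_{k+1}=\exp_{x_k}\!\big(-\alpha_k\grad f(x_k)\big).
\end{equation}
The main results of \cite{BGLZ}, Theorems 4.1, 4.4 and 4.7 there, are explicit complexity bounds for general, convex and Polyak--\L{}ojasiewicz (PL) objectives with $L$-Lipschitz gradient.

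The difficulty is that the stepsizes are chosen without knowledge of $L$, so $f$ may increase along the iterates. In \cite{BGLZ} the run is cut at the first index $k_0$ with $\alpha_{k_0}\leq 1/L$. The two parts are estimated separately and then joined, with cases according to whether $k_0$ is zero, positive or infinite, and whether the target accuracy is reached before or after $k_0$. Besides the descent lemma, this takes seven lemmas, one of which is imported from \cite{FLP}.

We use one lemma instead. The descent lemma leaves an error $L\alpha_k^2\|\grad f(x_k)\|^2$, which is not known in advance to be summable. But for every stepsize, large or small,
\[
L\alpha_k^2\leq\alpha_k+\tfrac12L^3\alpha_k^4 .
\]
The term $\alpha_k$ is absorbed by the first-order decrease, and the series $\sum_k\alpha_k^4\|\grad f(x_k)\|^2$ is bounded by a telescoping one, \emph{whatever the gradients are}. This bounds the function values, the accumulated gradients and the stepsizes at once (Lemma~\ref{lem:key}). The general bound then takes one line, and the convex and PL bounds take one short argument each. Apart from basic Riemannian geometry, the only result that we quote is Toponogov's theorem. It is needed only in the convex case, where it also underlies the original proof.

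After each theorem we check that it implies the corresponding bound of \cite{BGLZ}. Two improvements come at no extra cost. The constant in the convex case no longer has an exponential factor, and the logarithmic PL bound holds for $\|\grad f(x_0)\|\geq\eta L/\sqrt2$, where \cite{BGLZ} requires $\|\grad f(x_0)\|\geq\eta L$.

\subsection{Related Literature}

Cutting the run at a stepsize threshold is the approach of Ward, Wu and Bottou \cite{WWB} to Euclidean AdaGrad-Norm. It is also used in \cite{XWW} for PL functions and in \cite{TP,LNEN} for convex functions. A second known approach bounds $\sum_{k<T}\alpha_k^2\|\grad f(x_k)\|^2$ by a logarithm of $\beta_T$. It needs no stepsize threshold, but leaves an implicit inequality between $\sqrt{\beta_T}$ and $\log\beta_T$, which Gratton, Jerad and Toint \cite{GJT} solve, for AdaGrad, with the Lambert function. Passing to the fourth power of the stepsize avoids both the cut and the implicit inequality, and it produces exactly the constant that occurs in \cite{BGLZ}. We do not aim at the logarithmic dependence on the initialization obtained in \cite{WWB,LNEN}.

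The separate ingredients are not new. Absorbing an error by the arithmetic--geometric mean inequality is a common device. Our telescoping bound is an instance of a standard summation estimate for AdaGrad stepsizes (see Li and Orabona \cite{LO}), and bounding $\beta_T$ through the monotonicity of the stepsizes is standard as well (see \cite{WWB,TP}). In the convex case, we bound the iterates through the hyperbolic cosine of their distance to a minimizer, following Ferreira, Louzeiro and Prudente \cite{FLP}; see also \cite{WLY}. We then use the classical bound on the second derivative of the squared hyperbolic distance, which gives the curvature factor familiar from Zhang and Sra \cite{ZS}. The contraction argument in the PL case is that of Polyak \cite{Polyak}.

\subsection{Contents}

Section~\ref{sec:prelim} records two geometric facts. Section~\ref{sec:method} states the method and proves the key estimate. The three complexity theorems are proved in Section~\ref{sec:bounds}.

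\section{Preliminary}\label{sec:prelim}

Throughout, $M$ is a complete, connected, finite-dimensional Riemannian manifold with distance $d$. In particular, any two points are joined by a minimal geodesic. A function on $M$ is \emph{convex} if it is convex along every geodesic. The field $\grad f$ is \emph{$L$-Lipschitz} if $\|P_\gamma\grad f(x)-\grad f(y)\|\leq L\,d(x,y)$ for every geodesic segment $\gamma$ from $x$ to $y$, where $P_\gamma$ is parallel transport along $\gamma$.

If $\grad f$ is $L$-Lipschitz and $\gamma(t)=\exp_x(tv)$, then $(f\circ\gamma)'(t)\leq\langle\grad f(x),v\rangle+Lt\|v\|^2$ for $t\geq0$, because $\gamma'$ is parallel. Taking $v=-\alpha\grad f(x)$ and integrating over $[0,1]$ gives the usual descent lemma:
\begin{equation}\label{eq:descent}
f(x)-f\big(\exp_x(-\alpha\grad f(x))\big)\geq\tfrac12\,\alpha(2-L\alpha)\|\grad f(x)\|^2,\qquad\alpha>0.
\end{equation}

The second fact is the hinge form of Toponogov's theorem \cite[Theorem 2.2]{CE}, written out with the hyperbolic law of cosines. The geodesic $t\mapsto\exp_x(tv)$ in it need not be minimal.

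\begin{theorem}[Toponogov]\label{thm:top}
Let the sectional curvature of $M$ be at least $-\hk^2$, where $\hk>0$. Let $x\neq q$ be points of $M$, let $0\neq v\in T_xM$, and let $\theta$ be the angle at $x$ between $v$ and a minimal geodesic from $x$ to $q$. Then, with $r=\hk\,d(x,q)$ and $s=\hk\|v\|$,
\[
\cosh\big(\hk\,d(\exp_xv,q)\big)\leq\cosh r\cosh s-\sinh r\sinh s\cos\theta .
\]
\end{theorem}

\section{The Riemannian AdaGrad-Norm Method}\label{sec:method}

We label the assumptions as in \cite{BGLZ}. The first two are needed in all three theorems.

\begin{mdframed}
\begin{itemize}
\item[\textbf{A1.}] The field $\grad f$ is $L$-Lipschitz.
\item[\textbf{A2.}] The function $f$ attains its minimum value $f^*$ on $M$.
\end{itemize}
\end{mdframed}

\begin{mdframed}
\noindent\textbf{Algorithm 1.} MAdaGrad \cite{BGLZ}.\\[0.15cm]
\textbf{Step 0.} Choose $x_0\in M$ and $\eta>0$. Let $\beta_0=0$ and $k=0$.\\[0.15cm]
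\textbf{Step 1.} Stop if $x_k$ is critical. If it is not, obtain $\beta_{k+1}$, $\alpha_k$ and $x_{k+1}$ from \eqref{eq:method}.\\[0.15cm]
\textbf{Step 2.} Increase $k$ by one and return to Step 1.
\end{mdframed}

For the iterates of Algorithm 1 we write $g_k=\|\grad f(x_k)\|$ and $\Delta_k=f(x_k)-f^*$. We assume $g_0>0$, since otherwise no step is taken. If the method stops later, we continue the sequences by \eqref{eq:method}, which leaves the iterate where it is. The stepsizes $\alpha_k$ are positive and nonincreasing. Define
\[
D=\Delta_0+\frac{\eta^4L^3}{2g_0^2},\qquad\qquad\alpha_{\min}=\Big(L+\frac{2D}{\eta^2}\Big)^{-1}.
\]
This $\alpha_{\min}$ is the constant of the same name in \cite{BGLZ}.

\begin{lemma}\label{lem:key}
Under A1 and A2, for every $T\geq0$,
\begin{equation}\label{eq:key}
2\Delta_T+\sum_{k=0}^{T-1}\alpha_kg_k^2\leq2D .
\end{equation}
Consequently, for every $k\geq0$,
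\begin{equation}\label{eq:cons}
\Delta_k\leq D,\qquad\beta_{k+1}\leq\frac{4D^2}{\eta^2},\qquad\alpha_k\geq\frac{\eta^2}{2D}.
\end{equation}
\end{lemma}

\begin{proof}
For $t\geq0$ we have $1+1+t^3\geq3t$, and so $t\leq1+t^3/2$. Using this with $t=L\alpha_k$ in \eqref{eq:descent}, we get
\begin{equation}\label{eq:step}
2(\Delta_k-\Delta_{k+1})\geq\alpha_kg_k^2-\frac{L^3}{2}\alpha_k^4g_k^2
=\alpha_kg_k^2-\frac{\eta^4L^3}{2}\cdot\frac{g_k^2}{\beta_{k+1}^2}.
\end{equation}
The quotient $g_k^2/\beta_{k+1}^2$ equals $1/\beta_1$ for $k=0$, and is at most $1/\beta_k-1/\beta_{k+1}$ for $k\geq1$. These quotients therefore add up to at most $2/\beta_1=2/g_0^2$, and summing \eqref{eq:step} gives \eqref{eq:key}. In particular $\Delta_k\leq D$. The other two bounds follow from
\[
\eta\sqrt{\beta_{k+1}}=\alpha_k\sum_{j=0}^kg_j^2\leq\sum_{j=0}^k\alpha_jg_j^2\leq2D.\qedhere
\]
\end{proof}

\section{Worst-Case Complexity Bounds}\label{sec:bounds}

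For $\epsilon>0$, the quantities to be bounded are
\[
T_g(\epsilon)=\inf\{k\geq0: g_k\leq\epsilon\},\qquad T_f(\epsilon)=\inf\{k\geq0:\Delta_k\leq\epsilon\}.
\]
In each proof, $T$ is an arbitrary positive integer not exceeding the hitting time in question. All our bounds are positive, so it suffices to prove them for every such $T$.

\subsection{General Case}

\begin{theorem}\label{thm:general}
Under A1 and A2, Algorithm 1 satisfies
\[
T_g(\epsilon)\leq\frac{4D^2}{\eta^2}\,\epsilon^{-2}.
\]
\end{theorem}

\begin{proof}
Since $g_k>\epsilon$ for $k<T$, \eqref{eq:cons} gives $T\epsilon^2\leq\beta_T\leq4D^2/\eta^2$.
\end{proof}

\begin{remark}
The bound in \cite[Theorem 4.1]{BGLZ} is $(2D+\eta^3L^2/g_0)\,\alpha_{\min}^{-1}\,\epsilon^{-2}$. It follows from Theorem~\ref{thm:general} because $2D/\eta^2\leq\alpha_{\min}^{-1}$.
\end{remark}

\subsection{Convex Case}

Here two more assumptions are in force.

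\begin{mdframed}
\begin{itemize}
\item[\textbf{A3.}] The sectional curvature of $M$ is at least $-\hk^2$ for some $\hk>0$.
\item[\textbf{A4.}] The function $f$ is convex, and $q\in M$ is one of its minimizers.
\end{itemize}
\end{mdframed}

\begin{theorem}\label{thm:convex}
Assume A1--A4. Let $\sigma=2\eta D/g_0$, and define $R>0$ by
\[
\cosh R=e^{\hk^2\sigma/2}\cosh\big(\hk\,d(x_0,q)\big).
\]
Then Algorithm 1 satisfies
\[
T_f(\epsilon)\leq\frac{D}{\eta^2}\Big(d^2(x_0,q)+\sigma R\coth R\Big)\epsilon^{-1}.
\]
\end{theorem}

\begin{proof}
Put $r_k=\hk\,d(x_k,q)$ and $s_k=\hk\,\alpha_kg_k$. By \eqref{eq:key} and $\alpha_k\leq\eta/g_0$, we have $\sum_ks_k^2\leq\hk^2\sigma$.

Let $k<T$. Then $x_k$ is not a minimizer, so $x_k\neq q$ and, by convexity, $g_k>0$. Let $\theta_k$ be the angle between $-\grad f(x_k)$ and a minimal geodesic from $x_k$ to $q$. Convexity along this geodesic gives
\begin{equation}\label{eq:angle}
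g_k\,d(x_k,q)\cos\theta_k\geq\Delta_k>\epsilon .
\end{equation}
By Theorem~\ref{thm:top}, $\cosh r_{k+1}\leq y_k(s_k)$, where
\[
y_k(t)=\cosh r_k\cosh t-\sinh r_k\sinh t\cos\theta_k .
\]
Since $0<\cos\theta_k\leq1$ and $\cosh t\leq e^{t^2/2}$, we have $\cosh(r_k-t)\leq y_k(t)\leq e^{t^2/2}\cosh r_k$ for $t\geq0$. Induction on $k$ now yields
\begin{equation}\label{eq:ball}
1\leq y_k(t)\leq e^{(s_0^2+\dots+s_k^2)/2}\cosh r_0\leq\cosh R,\qquad0\leq t\leq s_k .
\end{equation}

The function $F(u)=\cosh\sqrt u=\sum_{n\geq0}u^n/(2n)!$ has $F'>0$ and $F''>0$ on $[0,\infty)$. By \eqref{eq:ball}, we can write $y_k=F\circ u$ with a smooth function $u\colon[0,s_k]\to[0,R^2]$. It satisfies $u(0)=r_k^2$, $u'(0)=-2r_k\cos\theta_k$ and $u(s_k)\geq r_{k+1}^2$. The identity $y_k''=y_k$ reads $F'(u)u''+F''(u)(u')^2=F(u)$. As $z\coth z$ is increasing on $[0,\infty)$, with value $1$ at $0$, it follows that
\[
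u''\leq F(u)/F'(u)=2\sqrt u\coth\sqrt u\leq2R\coth R .
\]
Taylor's formula and \eqref{eq:angle} therefore give
\[
r_{k+1}^2\leq r_k^2-2r_ks_k\cos\theta_k+s_k^2R\coth R\leq r_k^2-2\hk^2\alpha_k\epsilon+s_k^2R\coth R .
\]
Sum over $k<T$, divide by $\hk^2$, and use $2\alpha_k\geq\eta^2/D$ from \eqref{eq:cons}. The result is $T\epsilon\,\eta^2/D\leq d^2(x_0,q)+\sigma R\coth R$.
\end{proof}

\begin{remark}
The bound in \cite[Theorem 4.4]{BGLZ} is $\big(d^2(x_0,q)+\rho\,\mathcal K\big)/(2\alpha_{\min}\epsilon)$, where $\rho=\sigma+\eta^4L^2/g_0^2$ and, with $w=\hk\sqrt\rho$,
\[
\mathcal K=\frac{\sinh w}{w}\,\mathcal C\coth\mathcal C,\qquad
\mathcal C=\cosh^{-1}\!\Big(e^{(w\sinh w)/2}\cosh\big(\hk\,d(x_0,q)\big)\Big).
\]
From $\sigma\leq\rho$ and $w\leq\sinh w$ we get $R\leq\mathcal C$ and $R\coth R\leq\mathcal K$. Since also $D/\eta^2\leq1/(2\alpha_{\min})$, Theorem~\ref{thm:convex} implies that bound. Moreover, $\mathcal K$ grows exponentially with $w$, whereas $R\coth R\leq1+R\leq2+\hk\,d(x_0,q)+\hk^2\sigma/2$.
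\end{remark}

\subsection{$\mu$-Polyak--\L{}ojasiewicz Case}

We now drop convexity and the curvature bound, and strengthen A2 as follows.

\begin{mdframed}
\begin{itemize}
\item[\textbf{A5.}] The function $f$ attains its minimum value $f^*$, and for some $\mu>0$ the inequality $\|\grad f(x)\|^2\geq\mu(f(x)-f^*)$ holds on all of $M$.
\end{itemize}
\end{mdframed}

\begin{theorem}\label{thm:PL}
Assume A1 and A5. Let $N=0$ if $g_0\geq\eta L/\sqrt2$, and $N=\eta^2L^2/(2\mu\epsilon)$ otherwise. Then $\lambda=1-\mu\alpha_{\min}/2$ lies in $(0,1)$, and Algorithm 1 satisfies
\begin{equation}\label{eq:PL}
T_f(\epsilon)<1+N+\frac{|\log(D/\epsilon)|}{|\log\lambda|}.
\end{equation}
\end{theorem}

\begin{proof}
Since $L\alpha_{\min}<1$, inequality \eqref{eq:descent} at $x_0$ with $\alpha=\alpha_{\min}$ gives $\Delta_0>\alpha_{\min}g_0^2/2\geq\mu\alpha_{\min}\Delta_0/2$. Hence $\lambda\in(0,1)$.

Let $m$ be the number of indices $k<T$ with $L\alpha_k>\sqrt2$. By monotonicity these are $0,\dots,m-1$. If $m\geq1$, then $g_0^2\leq\beta_m<\eta^2L^2/2$, while $\beta_m\geq m\mu\epsilon$ by A5. Thus $m\leq N$.

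For $m\leq k<T$, we apply the inequality $(2-t)(1+t)\geq1$, valid on $[0,\sqrt2]$, with $t=L\alpha_k$. Together with \eqref{eq:cons}, it gives
\[
\alpha_k(2-L\alpha_k)\geq\frac{1}{L+1/\alpha_k}\geq\alpha_{\min}.
\]
So $\Delta_{k+1}\leq\lambda\Delta_k$ for these $k$, by \eqref{eq:descent} and A5. For $k\leq m$ we have $\Delta_k\leq D\leq\lambda^{k-m}D$. Hence $\Delta_k\leq\lambda^{k-m}D$ for all $k<T$, and in particular
\[
\epsilon<\Delta_{T-1}\leq\lambda^{T-1-m}D .
\]
Taking logarithms and using $m\leq N$ proves \eqref{eq:PL}.
\end{proof}

\begin{remark}
The statement of \cite[Theorem 4.7]{BGLZ} is \eqref{eq:PL} with $N$ replaced by $0$ if $g_0\geq\eta L$, and by
\[
\Big(\frac{\eta^2L^2}{\mu\epsilon}+1\Big)\log\frac{\eta^2L^2}{g_0^2}
\]
if $g_0<\eta L$. In the latter case the logarithm is positive, and it exceeds $\log2>1/2$ whenever $N\neq0$. Theorem~\ref{thm:PL} therefore implies both parts of that statement.

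It also closes a small gap. In the September 2025 version of \cite{BGLZ}, Subcase 2.2 of the proof of Theorem 4.7 applies Lemma 4.5 with $T=k_0+1$. That lemma requires $\beta_T<\eta^2L^2$, which fails by the definition of $k_0$. The argument above shows that the theorem is correct as stated.
\end{remark}

\section{Conclusion}

Comparing the error in the descent lemma with the fourth power of the stepsize gives the estimate \eqref{eq:key}, which holds from the first iteration on. The general, convex and PL complexity theorems of \cite{BGLZ} follow from it under their original hypotheses, with the same or smaller constants. The proof of \eqref{eq:key} uses the geometry only through \eqref{eq:descent}. Hence Theorems~\ref{thm:general} and~\ref{thm:PL} remain true when the exponential map is replaced by any retraction for which \eqref{eq:descent} holds.

\begin{thebibliography}{99}

\bibitem{BGLZ} G.~C. Bento, G.~N. Grapiglia, M.~S. Louzeiro and D.~Zhang. A Riemannian AdaGrad-Norm method. arXiv:2509.19682, September 2025.

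\bibitem{CE} J.~Cheeger and D.~G. Ebin. \emph{Comparison Theorems in Riemannian Geometry}. North-Holland, 1975.

\bibitem{FLP} O.~P. Ferreira, M.~S. Louzeiro and L.~F. Prudente. Iteration-complexity and asymptotic analysis of steepest descent method for multiobjective optimization on Riemannian manifolds. \emph{J. Optim. Theory Appl.} 184, 2020. arXiv:1906.05975.

\bibitem{GJT} S.~Gratton, S.~Jerad and Ph.~L. Toint. Complexity of a class of first-order objective-function-free optimization algorithms. arXiv:2203.01647, 2022.

\bibitem{LO} X.~Li and F.~Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. In \emph{Proc. AISTATS}, 983--992, 2019.

\bibitem{LNEN} Z.~Liu, T.~D. Nguyen, A.~Ene and H.~L. Nguyen. On the convergence of AdaGrad(Norm) on $\mathbb{R}^d$: beyond convexity, non-asymptotic rate and acceleration. arXiv:2209.14827, 2022.

\bibitem{Polyak} B.~T. Polyak. Gradient methods for minimizing functionals. \emph{Zh. Vychisl. Mat. Mat. Fiz.} 3, 643--653, 1963.

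\bibitem{TP} C.~Traor\'e and E.~Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. \emph{Oper. Res. Lett.} 49, 2021. arXiv:2011.12341.

\bibitem{WLY} X.~M. Wang, C.~Li and J.-C. Yao. Subgradient projection algorithms for convex feasibility on Riemannian manifolds with lower bounded curvatures. \emph{J. Optim. Theory Appl.} 164, 2015.

\bibitem{WWB} R.~Ward, X.~Wu and L.~Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. In \emph{Proc. ICML}, 6677--6686, 2019. arXiv:1806.01811.

\bibitem{XWW} Y.~Xie, X.~Wu and R.~Ward. Linear convergence of adaptive stochastic gradient descent. In \emph{Proc. AISTATS}, 1475--1485, 2020. arXiv:1908.10525.

\bibitem{ZS} H.~Zhang and S.~Sra. First-order methods for geodesically convex optimization. In \emph{Proc. COLT}, 2016. arXiv:1602.06053.

\end{thebibliography}

\end{document}
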